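# A Short Convergence Proof for Dynamic Smoothing on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dynamic smoothing method of Beck and Rosset, which minimizes a smooth function plus a Lipschitz convex composite term on a compact embedded submanifold. We give a short, self-contained proof of its $O(k^{-1/3})$ rate and of the stationarity of its accumulation points. The proof covers both stepsize rules and every admissible smoothing exponent, with a slightly smaller constant. It treats the method as a descent scheme for one explicit function of the point, a multiplier and the smoothing parameter. Two elementary inequalities for this function replace the smoothness, comparison and approximation results for Moreau envelopes used in earlier analyses. The same proof applies when the nonsmooth term is only Lipschitz continuous.

## 1 Introduction

Our subject is the composite problem

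$$\min_{\mathbf x\in\mathcal M}\{F(\mathbf x):=f(\mathbf x)+g(\mathbf A\mathbf x)\},\tag{1.1}$$

in which $f$ has a Lipschitz gradient, $g$ is convex and $L_g$-Lipschitz, and $\mathcal M\subseteq\mathbb R^n$ is a compact embedded submanifold. The *dynamic smoothing gradient descent on manifolds* (DSGM) method of Beck and Rosset [2] replaces $g$ by its Moreau envelope $M_g^\mu$, takes one Riemannian gradient step, and lowers $\mu$. Their main result [2, Theorems 4.1 and 4.2] gives an $O(k^{-1/3})$ rate for a computable stationarity measure and shows that accumulation points of the output are stationary. Our purpose is to prove this result more simply.

The complexity theory of smoothing goes back to Nesterov [10]. Boţ and Hendrich [4] studied decreasing smoothing parameters for convex problems, and [2] imports two envelope estimates from their work. For weakly convex $g$ and no constraint, Böhm and Wright [3] obtained the rate $O(k^{-1/3})$. Peng et al. [11] carried their argument over to compact submanifolds. These two are the shortest earlier proofs of the rate that we know. Kume and Yamada [7] treat backtracking and cluster points for a variant that works through a parametrization of $\mathcal M$.

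Other single-loop methods apply to (1.1) and related models. Xu et al. [13] work with a minimax reformulation, and Si et al. [12] recently announced a Riemannian ADMM with the better complexity $O(\varepsilon^{-2})$. Zhang et al. [14] analyze a Euclidean penalty scheme that allows a nonconvex Lipschitz outer function. These results concern algorithms other than DSGM.

The proofs in [2, 3, 11] regard the iteration as gradient descent on a changing objective. They therefore need to know that each envelope has a Lipschitz gradient, that consecutive envelopes are close, and that the smoothed values stay bounded below. We work instead with the single function

$$\Phi(\mathbf x,\boldsymbol\xi,\mu)=f(\mathbf x)+g(\mathbf A\mathbf x-\mu\boldsymbol\xi)+\frac\mu2\left(\|\boldsymbol\xi\|^2+L_g^2\right),\qquad\mu\ge0.\tag{1.2}$$

It equals $F(\mathbf x)$ at $\mu=0$, and it is nondecreasing in $\mu$ because $2ab\le a^2+b^2$. Thus lowering $\mu$ creates no error term, and the lower bound is automatic. When $\mathbf x$ moves, we move $\boldsymbol\xi$ so that the argument of $g$ stays fixed, which leaves only a square to expand.

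Several of the devices involved are known.

- Minimizing (1.2) over $\boldsymbol\xi$ gives a shifted Hopf–Lax formula. The monotonicity in $\mu$ is a pointwise form of the classical Lipschitz estimate in time for that formula [6, Section 3.3.2]. For convex $g$, it yields the two estimates of [4] used in [2].
- Holding the proximal point fixed is a standard way to majorize an envelope; see [8] and [14, Lemma 3.1].
- The transfer of an ambient quadratic bound to the manifold follows Boumal, Absil and Cartis [5].
- The backtracking argument is the usual one, and the selection among the last half of the iterates comes from [2, 3].

Our contribution is to organize the analysis around (1.2), so that no regularity theory of the envelope is needed. We have not seen this done elsewhere.

Sections 2 and 3 fix the notation and the model. Section 4 describes the method and proves the convergence theorems, and Section 5 compares the proof with its predecessors.

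## 2 Preliminaries and Notation

All spaces are finite-dimensional and Euclidean. We write $\|\mathbf A\|$ for the operator norm and $\mathcal P_V$ for the orthogonal projection onto a subspace $V$.

### 2.1 Optimization

If $\nabla f$ is $L_f$-Lipschitz, then

$$f(\mathbf x+\mathbf d)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf d\rangle=\int_0^1\langle\nabla f(\mathbf x+\tau\mathbf d)-\nabla f(\mathbf x),\mathbf d\rangle\,d\tau\le\frac{L_f}2\|\mathbf d\|^2.\tag{2.1}$$

Let $g:\mathbb R^m\to\mathbb R$ be convex and $L_g$-Lipschitz. Its Moreau envelope [9] with parameter $\mu>0$ is

$$M_g^\mu(\mathbf z)=\min_{\mathbf u\in\mathbb R^m}\left\{g(\mathbf u)+\frac1{2\mu}\|\mathbf z-\mathbf u\|^2\right\}.\tag{2.2}$$

The function in braces is continuous and coercive, so a minimizer exists. It is unique by strict convexity and is denoted by $\operatorname{prox}_{\mu g}(\mathbf z)$. We record its familiar optimality condition.

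**Lemma 2.1.** If $\mathbf y$ is a minimizer in (2.2) and $\boldsymbol\xi=(\mathbf z-\mathbf y)/\mu$, then $\|\boldsymbol\xi\|\le L_g$ and $\boldsymbol\xi\in\partial g(\mathbf y)$.

*Proof.* For $\mathbf h\in\mathbb R^m$ and $\tau\in(0,1]$, comparing $\mathbf y$ with $\mathbf y+\tau\mathbf h$ in (2.2) gives

$$\langle\boldsymbol\xi,\mathbf h\rangle-\frac\tau{2\mu}\|\mathbf h\|^2\le\frac{g(\mathbf y+\tau\mathbf h)-g(\mathbf y)}\tau.\tag{2.3}$$

The right-hand side is at most $L_g\|\mathbf h\|$. By convexity, it is also at most $g(\mathbf y+\mathbf h)-g(\mathbf y)$. Letting $\tau\to0$ proves both claims. □

### 2.2 Manifolds

Let $\mathcal M\subseteq\mathbb R^n$ be a smooth embedded submanifold with tangent spaces $T_{\mathbf x}\mathcal M$; see [1] for background. Near any of its points, $\mathcal M$ has a smooth parametrization $\psi$, the inverse of a chart. The Jacobian

$$\mathbf J(\mathbf x)=\psi'(\psi^{-1}(\mathbf x))\tag{2.4}$$

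is continuous in $\mathbf x$, and its columns span $T_{\mathbf x}\mathcal M$. The Riemannian gradient of a differentiable function $\phi$ on $\mathbb R^n$ is $\nabla_{\mathcal M}\phi(\mathbf x)=\mathcal P_{T_{\mathbf x}\mathcal M}(\nabla\phi(\mathbf x))$.

## 3 The Composite Model

We keep the hypotheses and definitions of [2].

**Assumption 1.**

- The set $\mathcal M$ is a smooth embedded submanifold of $\mathbb R^n$ and is compact.
- The function $f:\mathbb R^n\to\mathbb R$ has an $L_f$-Lipschitz gradient, with $L_f>0$.
- The function $g:\mathbb R^m\to\mathbb R$ is convex and $L_g$-Lipschitz, with $L_g>0$.
- $\mathbf A$ is a real $m\times n$ matrix.

By compactness, $F_*:=\min_{\mathcal M}F$ is finite, and we may fix $U_f$ such that $\|\nabla f\|\le U_f$ on $\mathcal M$.

### 3.1 Stationarity

**Definition 3.1** (stationarity)**.** We call $\mathbf x\in\mathcal M$ *stationary* for (1.1) when $\nabla f(\mathbf x)+\mathbf A^T\boldsymbol\xi$ is orthogonal to $T_{\mathbf x}\mathcal M$ for some $\boldsymbol\xi\in\partial g(\mathbf A\mathbf x)$.

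Approximate stationarity is certified by a point $\mathbf y$ and a subgradient $\boldsymbol\xi\in\partial g(\mathbf y)$ for which both $\|\mathcal P_{T_{\mathbf x}\mathcal M}(\nabla f(\mathbf x)+\mathbf A^T\boldsymbol\xi)\|$ and $\|\mathbf y-\mathbf A\mathbf x\|$ are small.

### 3.2 Smooth Paths Sets

**Definition 3.2** (smooth paths set)**.** An *$(L_\gamma,M_\gamma)$-smooth paths set* assigns to each $\mathbf x\in\mathcal M$ and each unit vector $\mathbf v\in T_{\mathbf x}\mathcal M$ a smooth curve $\gamma_{\mathbf x,\mathbf v}:[0,\infty)\to\mathcal M$. The curve starts at $\mathbf x$ with velocity $\mathbf v$ and satisfies, for all $r,r'\ge0$,

A. $\|\gamma_{\mathbf x,\mathbf v}(r)-\gamma_{\mathbf x,\mathbf v}(r')\|\le M_\gamma|r-r'|$;

B. $\|\gamma'_{\mathbf x,\mathbf v}(r)-\mathbf v\|\le L_\gamma r$.

## 4 Dynamic Smoothing as a Descent Method

### 4.1 The Method

For $\mu>0$, put $F^{(\mu)}(\mathbf x)=f(\mathbf x)+M_g^\mu(\mathbf A\mathbf x)$ and

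$$\kappa(\mu)=c_1+\frac{c_2}\mu,\qquad c_1=L_fM_\gamma^2+L_\gamma(\|\mathbf A\|L_g+U_f),\qquad c_2=M_\gamma^2\|\mathbf A\|^2.\tag{4.1}$$

> **The DSGM Method [2]**
>
> **Input:** a smooth paths set, a positive nonincreasing sequence $\{\mu_j\}_{j\ge0}$, and $\mathbf x_0\in\mathcal M$.
>
> **General step** ($j=0,1,2,\ldots$):
>
> - Compute $\mathbf y_j=\operatorname{prox}_{\mu_jg}(\mathbf A\mathbf x_j)$ and $\boldsymbol\xi_j=(\mathbf A\mathbf x_j-\mathbf y_j)/\mu_j$.
> - Compute $\mathbf w_j=\nabla f(\mathbf x_j)+\mathbf A^T\boldsymbol\xi_j$ and $\mathbf G_j=\mathcal P_{T_{\mathbf x_j}\mathcal M}(\mathbf w_j)$.
> - With $\mathbf v_j=-\mathbf G_j/\|\mathbf G_j\|$ and $\gamma_j=\gamma_{\mathbf x_j,\mathbf v_j}$, move to $\mathbf x_{j+1}=\gamma_j(t_j\|\mathbf G_j\|)$. If $\mathbf G_j=\mathbf 0$, take $\mathbf x_{j+1}=\mathbf x_j$.
>
> **Output:** $\mathbf X_j=\mathbf x_{N_j}$, where $N_j$ minimizes $\|\mathbf G_k\|$ over $\lfloor j/2\rfloor\le k\le j$.

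There are two rules for the stepsize $t_j$, each with an associated constant $Q$.

- **Predefined stepsize.** Take $t_j=1/\kappa(\mu_j)$, and let $Q=\frac12$.
- **Backtracking.** Fix $s>0$ and $\alpha,\beta\in(0,1)$, and let $Q=\alpha\min\{s\kappa(\mu_0),2(1-\alpha)\beta\}$. Take as $t_j$ the first $t$ among $s,s\beta,s\beta^2,\ldots$ that passes the test

$$F^{(\mu_j)}(\mathbf x_j)-F^{(\mu_j)}\big(\gamma_j(t\|\mathbf G_j\|)\big)\ge\alpha t\|\mathbf G_j\|^2.\tag{4.2}$$

**Remark 4.1.** In [2], the vector $\mathbf G_j$ is written as $\nabla_{\mathcal M}F^{(\mu_j)}(\mathbf x_j)$. Our analysis does not use this identity, but we check it to confirm that the method is the same. In the notation of Lemma 2.1, let $e(\mathbf h)=M_g^\mu(\mathbf z+\mathbf h)-M_g^\mu(\mathbf z)-\langle\boldsymbol\xi,\mathbf h\rangle$. The trial point $\mathbf u=\mathbf y$ gives $e(\mathbf h)\le\|\mathbf h\|^2/(2\mu)$. Partial minimization preserves convexity, so $e$ is convex, and $e(\mathbf h)\ge-e(-\mathbf h)\ge-\|\mathbf h\|^2/(2\mu)$. Hence $\nabla M_g^\mu(\mathbf z)=\boldsymbol\xi$, as required.

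### 4.2 Convergence Analysis

The substitution $\mathbf u=\mathbf A\mathbf x-\mu\boldsymbol\xi$ in (2.2) connects the method with the function $\Phi$ of (1.2):

$$\min_{\boldsymbol\xi}\Phi(\mathbf x,\boldsymbol\xi,\mu)=F^{(\mu)}(\mathbf x)+\frac{L_g^2}2\mu\qquad(\mu>0).\tag{4.3}$$

At $(\mathbf x_j,\mu_j)$, the minimum is attained at $\boldsymbol\xi_j$. The following two inequalities hold for every $\boldsymbol\xi$, optimal or not.

**Lemma 4.1.** For all $\mathbf x,\mathbf d\in\mathbb R^n$, $\boldsymbol\xi\in\mathbb R^m$ and $\mu>0$,

(a) $\Phi(\mathbf x,\boldsymbol\xi,\nu)\le\Phi(\mathbf x,\boldsymbol\xi,\mu)$ whenever $0\le\nu\le\mu$;

(b) $\Phi\big(\mathbf x+\mathbf d,\boldsymbol\xi+\frac1\mu\mathbf A\mathbf d,\mu\big)-\Phi(\mathbf x,\boldsymbol\xi,\mu)\le\langle\nabla f(\mathbf x)+\mathbf A^T\boldsymbol\xi,\mathbf d\rangle+\frac12\big(L_f+\frac{\|\mathbf A\|^2}\mu\big)\|\mathbf d\|^2$.

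*Proof.* Part (a) is a rearrangement of

$$g(\mathbf A\mathbf x-\nu\boldsymbol\xi)-g(\mathbf A\mathbf x-\mu\boldsymbol\xi)\le(\mu-\nu)L_g\|\boldsymbol\xi\|\le\frac{\mu-\nu}2\left(\|\boldsymbol\xi\|^2+L_g^2\right).$$

In (b), the two values of $g$ cancel. The left-hand side therefore equals $f(\mathbf x+\mathbf d)-f(\mathbf x)+\langle\boldsymbol\xi,\mathbf A\mathbf d\rangle+\frac1{2\mu}\|\mathbf A\mathbf d\|^2$, and (2.1) gives the bound. □

Part (b) controls the step along the manifold.

**Lemma 4.2.** Both stepsize rules are well defined, and under either of them

$$F^{(\mu_j)}(\mathbf x_{j+1})\le F^{(\mu_j)}(\mathbf x_j)-\frac Q{\kappa(\mu_j)}\|\mathbf G_j\|^2\qquad(j\ge0).$$

*Proof.* We may assume $\mathbf G_j\ne\mathbf 0$. For $t>0$, let $r=t\|\mathbf G_j\|$ and $\mathbf d=\gamma_j(r)-\mathbf x_j$. Properties A and B give

$$\|\mathbf d\|\le M_\gamma r,\qquad\|\mathbf d+t\mathbf G_j\|=\left\|\int_0^r(\gamma_j'(\tau)-\mathbf v_j)\,d\tau\right\|\le\frac{L_\gamma}2r^2.$$

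Moreover, $\langle\mathbf w_j,\mathbf G_j\rangle=\|\mathbf G_j\|^2$, and $\|\mathbf w_j\|\le U_f+\|\mathbf A\|L_g$ by Lemma 2.1. Applying (4.3) and Lemma 4.1(b) at $(\mathbf x_j,\boldsymbol\xi_j,\mu_j)$, we obtain

$$\begin{aligned}F^{(\mu_j)}(\mathbf x_j+\mathbf d)-F^{(\mu_j)}(\mathbf x_j)&\le-t\|\mathbf G_j\|^2+\langle\mathbf w_j,\mathbf d+t\mathbf G_j\rangle+\frac12\Big(L_f+\frac{\|\mathbf A\|^2}{\mu_j}\Big)\|\mathbf d\|^2\\&\le-t\Big(1-\frac{\kappa(\mu_j)t}2\Big)\|\mathbf G_j\|^2.\end{aligned}$$

Taking $t=1/\kappa(\mu_j)$ settles the predefined rule.

The same bound shows that every $t\le2(1-\alpha)/\kappa(\mu_j)$ passes (4.2). Hence backtracking stops, either at $t_j=s$ or at some $t_j>2(1-\alpha)\beta/\kappa(\mu_j)$. Since $\kappa(\mu_j)\ge\kappa(\mu_0)$, both cases give $\alpha t_j\ge Q/\kappa(\mu_j)$, and (4.2) yields the claim. □

The rate now follows from part (a). The statement below is [2, Theorem 4.1], except that the constant there has $L_g^2\mu_0$ in place of our $\frac12L_g^2\mu_0$.

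**Theorem 4.1.** Under Assumption 1, run DSGM with either stepsize rule and with $\mu_j=D/\max\{j^v,1\}$, where $D>0$ and $v\in(0,1)$. Set

$$C=\frac1Q\left(F^{(\mu_0)}(\mathbf x_0)-F_*+\frac12L_g^2\mu_0\right).$$

Then, for every $j\ge2$, we have $\boldsymbol\xi_{N_j}\in\partial g(\mathbf y_{N_j})$ and

(a) $\big\|\mathcal P_{T_{\mathbf X_j}\mathcal M}\big(\nabla f(\mathbf X_j)+\mathbf A^T\boldsymbol\xi_{N_j}\big)\big\|^2\le4C\max\big\{c_1j^{-1},\frac{c_2}Dj^{v-1}\big\}$;

(b) $\|\mathbf y_{N_j}-\mathbf A\mathbf X_j\|\le DL_g/\lfloor j/2\rfloor^v$.

In particular, for $v=\frac13$ both norms are $O(j^{-1/3})$.

*Proof.* Let $E_k=\min_{\boldsymbol\xi}\Phi(\mathbf x_k,\boldsymbol\xi,\mu_k)$. For every $k\ge0$,

$$F(\mathbf x_{k+1})\ \le\ E_{k+1}\ \le\ \min_{\boldsymbol\xi}\Phi(\mathbf x_{k+1},\boldsymbol\xi,\mu_k)\ \le\ E_k-\frac Q{\kappa(\mu_k)}\|\mathbf G_k\|^2.\tag{4.4}$$

The first two inequalities are Lemma 4.1(a) for $0\le\mu_{k+1}\le\mu_k$. The third is Lemma 4.2, rewritten using (4.3). Since $F(\mathbf x_{k+1})\ge F_*$, summation gives

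$$\sum_{k\ge0}\frac{\|\mathbf G_k\|^2}{\kappa(\mu_k)}\le\frac{E_0-F_*}Q=C.$$

There are at least $j/2$ terms with $\lfloor j/2\rfloor\le k\le j$, and each is at least $\|\mathbf G_{N_j}\|^2/\kappa(\mu_j)$. Thus

$$\|\mathbf G_{N_j}\|^2\le\frac{2C\kappa(\mu_j)}j=2C\left(c_1j^{-1}+\frac{c_2}Dj^{v-1}\right),$$

which implies (a). Lemma 2.1 gives the inclusion. It also gives (b), because $\|\mathbf y_{N_j}-\mathbf A\mathbf X_j\|=\mu_{N_j}\|\boldsymbol\xi_{N_j}\|\le\mu_{\lfloor j/2\rfloor}L_g$. □

Passing to the limit yields [2, Theorem 4.2].

**Theorem 4.2.** Under the hypotheses of Theorem 4.1, each accumulation point $\mathbf X$ of $\{\mathbf X_j\}_{j\ge0}$ is stationary for (1.1).

*Proof.* By compactness, $\mathbf X\in\mathcal M$. Write $k=N_j$. Since $\|\boldsymbol\xi_k\|\le L_g$, there is a subsequence along which $\mathbf x_k\to\mathbf X$ and $\boldsymbol\xi_k$ converges to some $\boldsymbol\xi$. Along it, Theorem 4.1 gives $\mathbf G_k\to\mathbf 0$ and $\mathbf y_k\to\mathbf A\mathbf X$. Taking limits in $g(\mathbf u)\ge g(\mathbf y_k)+\langle\boldsymbol\xi_k,\mathbf u-\mathbf y_k\rangle$ shows that $\boldsymbol\xi\in\partial g(\mathbf A\mathbf X)$.

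Let $\mathbf J$ be the Jacobian (2.4) near $\mathbf X$. Its columns are tangent vectors, so $\mathbf J(\mathbf x_k)^T\mathbf w_k=\mathbf J(\mathbf x_k)^T\mathbf G_k$. In the limit,

$$\mathbf J(\mathbf X)^T\big(\nabla f(\mathbf X)+\mathbf A^T\boldsymbol\xi\big)=\mathbf 0.$$

The columns of $\mathbf J(\mathbf X)$ span $T_{\mathbf X}\mathcal M$, so $\mathbf X$ is stationary. □

### 4.3 Removing Convexity

Lemma 4.1 uses no convexity, so the proof extends to functions whose envelopes are not differentiable. For continuous $g$, a vector $\boldsymbol\xi$ is a *regular subgradient* at $\mathbf y$ if $g(\mathbf y+\mathbf h)\ge g(\mathbf y)+\langle\boldsymbol\xi,\mathbf h\rangle+o(\|\mathbf h\|)$. The *limiting subdifferential* at $\mathbf y$ consists of all limits of regular subgradients at points tending to $\mathbf y$.

**Corollary 4.1.** Drop the convexity of $g$ from Assumption 1, and let $\mathbf y_j$ be any minimizer in the definition of $M_g^{\mu_j}(\mathbf A\mathbf x_j)$. Read $\partial g$ as the limiting subdifferential, also in Definition 3.1. Then Theorems 4.1 and 4.2 hold with the same constants.

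*Proof.* The existence of $\mathbf y_j$ and the bound $\|\boldsymbol\xi_j\|\le L_g$ required only Lipschitz continuity. Convexity entered the two proofs only through the inclusions $\boldsymbol\xi_k\in\partial g(\mathbf y_k)$ and $\boldsymbol\xi\in\partial g(\mathbf A\mathbf X)$. By (2.3) with $\tau=1$, the vector $\boldsymbol\xi_k$ is a regular subgradient at $\mathbf y_k$. Both inclusions then follow from the definition of the limiting subdifferential. □

## 5 Comparison with Earlier Proofs

Table 1 lists what each proof uses for the steps specific to smoothing. The column for [3, 11] refers to [3, Theorems 4.1 and 4.2] and [11, Theorem 2 and Proposition 3]. Those results allow weakly convex $g$, but treat only the predefined stepsize with $v=\frac13$.

| Step | Beck and Rosset [2] | Böhm and Wright [3], Peng et al. [11] | This paper |
|---|---|---|---|
| Upper bound at fixed $\mu$ | Lipschitz continuity of $\nabla M_g^\mu$ (cited), then two lemmas on derivatives along a path | The same cited property, with a lemma of [5] on manifolds | Expanding a square and inserting the displacement along the path |
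| Lowering $\mu$ | An estimate cited from [4], where conjugate functions are used | A comparison lemma and a bound on $\mu_j/\mu_{j+1}$ | Lemma 4.1(a) |
| Lower bound | A second estimate cited from [4] | $\liminf_jF^{(\mu_j)}(\mathbf x_j)$, whose finiteness needs a separate argument | Lemma 4.1(a) with $\nu=0$ |
| Accumulation points | Two lemmas on continuity of the tangent projection | Not part of these results | One Jacobian identity |

Table 1: Ingredients of the convergence proofs.

The main difference is which variable is held fixed when the parameter drops from $\mu$ to $\nu$. Holding the proximal point fixed, as in [3, Lemma 4.1], gives

$$M_g^\nu\le M_g^\mu+\frac\mu\nu\cdot\frac{L_g^2}2(\mu-\nu).$$

This bound requires control of $\mu/\nu$ and says nothing at $\nu=0$. The same choice produces the error term in the pseudo-descent inequality of [14, Lemma 3.2]. Holding the multiplier $\boldsymbol\xi$ fixed removes the ratio and includes the endpoint $\nu=0$. One inequality then supplies both the change of parameter and the lower bound in (4.4).

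## References

Statement numbers refer to the version of [2] dated February 16, 2023, and to the arXiv versions of [3, 11, 14].

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization algorithms on matrix manifolds*, Princeton University Press, 2008.

[2] A. Beck and I. Rosset, *A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds*, SIAM J. Optim. **33** (2023), no. 3, 1473–1493.

[3] A. Böhm and S. J. Wright, *Variable smoothing for weakly convex composite functions*, J. Optim. Theory Appl. **188** (2021), 628–649; arXiv:2003.07612.

[4] R. I. Boţ and C. Hendrich, *A variable smoothing algorithm for solving convex optimization problems*, TOP **23** (2015), 124–150.

[5] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal. **39** (2019), no. 1, 1–33.

[6] L. C. Evans, *Partial differential equations*, 2nd ed., American Mathematical Society, 2010.

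[7] K. Kume and I. Yamada, *A variable smoothing for weakly convex composite minimization with manifold constraint via parametrization*, arXiv:2412.04225.

[8] T. Liu, T. K. Pong, and A. Takeda, *A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems*, Math. Program. **176** (2019), 339–367.

[9] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[10] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. **103** (2005), no. 1, 127–152.

[11] Z. Peng, W. Wu, J. Hu, and K. Deng, *Riemannian smoothing gradient type algorithms for nonsmooth optimization problem on compact Riemannian submanifold embedded in Euclidean space*, Appl. Math. Optim. **88** (2023), no. 3, article 85; arXiv:2212.03526.

[12] W. Si, Z. Deng, and W. Huang, *A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity*, arXiv:2612.03301.

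[13] M. Xu, B. Jiang, Y.-F. Liu, and A. M.-C. So, *A Riemannian alternating descent ascent algorithmic framework for nonconvex-linear minimax problems on Riemannian manifolds*, arXiv:2409.19588.

[14] H. Zhang, N. Marumo, T. K. Pong, and A. Takeda, *Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond*, arXiv:2512.24059.
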